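# Beyond Uniform Goals: Idealized Skew-Fit Attains a Constant Fraction of the Maximum Mutual Information under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that sets its own goals needs a criterion for choosing them. Skew-Fit adopts the mutual information between goals and states, and pursues it by driving the goal distribution toward uniform. We show that under Gaussian observation noise, uniform goals can retain an arbitrarily small fraction of the maximum mutual information, even on a convex state space. We then prove that the Skew-Fit update nevertheless retains a constant fraction, on every compact state space and in every dimension. The main results assume exact model fitting, no sampling error, a policy that reaches its goals, and an initial distribution with full support. With a fixed-variance latent-variable model fitted to noise-free states, the limiting fraction is at least $1-1/e$ for every skew exponent $\alpha\in[-1,0)$. This constant cannot be raised above $0.649$, and it is exactly optimal for a Poisson analogue. With the exact density of the noisy observations, the worst-case fraction is exactly $2\sqrt{1+\alpha}/(1+\sqrt{1+\alpha})$ for every $\alpha\in(-1,0)$. We also give finite-iteration bounds and extensions to unreliable policies and inexact fits.

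## 1. Introduction

Self-supervised reinforcement learning (RL) prepares an agent for future tasks by letting it practice goals of its own choosing. Pong et al. (2020) proposed that these goals should maximize the mutual information between the state $S$ and the goal $G$,
$$I(S;G)=\mathcal H(G)-\mathcal H(G\mid S). \tag{1}$$
Their algorithm, Skew-Fit, fits a generative model $q$, resamples the visited states with weights $q^\alpha$ for some $\alpha<0$, and repeats. They gave conditions under which the result approaches the uniform distribution, which maximizes the first term of Equation 1. Does it come close to maximizing the objective itself?

Uniformity does not answer this question. With any observation noise, the second term of Equation 1 also depends on the goal distribution. Most of the volume of a state space may consist of states that look alike, and uniform goals are then spent on distinctions that the agent cannot observe.

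However, Skew-Fit need not converge to the uniform distribution. Its implementation uses a variational autoencoder (VAE) with fixed decoder variance, which cannot represent fine variations in density. Observation noise has a similar effect even when the density model is exact. In both situations the update optimizes a different quantity. We identify these quantities and compare them with Equation 1.

We make three contributions, in the idealized setting of Section 2. First, we prove that Skew-Fit with a fixed decoder attains at least $1-1/e$ of the maximum mutual information, for Gaussian or Poisson noise matched to the decoder. Second, we prove that Skew-Fit with the exact density of Gaussian observations attains at least the fraction
$$c_\alpha=\frac{2\sqrt{1+\alpha}}{1+\sqrt{1+\alpha}},$$
which is about $0.83$ at $\alpha=-1/2$ and tends to one as $\alpha\to0$. Third, we show that $c_\alpha$ is optimal for every $\alpha\in(-1,0)$, that $1-1/e$ is optimal for Poisson noise and within $0.017$ of optimal for Gaussian noise, and that uniform goals guarantee no positive fraction. The lower bounds require nothing of the state space beyond compactness.

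## 2. Problem Formulation

Let $\mathcal S\subset\mathbb R^n$ be a compact set of valid states. Logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence.

### 2.1 Measuring $I(S;G)$: Noisy Observations

The agent is sent to a state $G\sim\mu$ in $\mathcal S$. Until Section 4, it arrives there. It then receives an observation $S\sim P_G$. Some noise is needed to compare goal distributions, since otherwise every nonatomic $\mu$ has infinite mutual information. We consider two sensors and write $d(x,y)=D(P_x\|P_y)$.

- **Gaussian.** $P_x=\mathcal N(x,\sigma^2 I_n)$. We choose units so that $\sigma=1$. Then $d(x,y)=\frac12|x-y|^2$.
- **Poisson.** The coordinates of $S$ are independent photon counts with means $x_i$, and $\mathcal S\subset(0,\infty)^n$. Then $d(x,y)=\sum_i\big(x_i\log(x_i/y_i)-x_i+y_i\big)$.

We write $I(\mu)$ for $I(S;G)$. Its supremum over distributions on $\mathcal S$ is the *capacity* $C$.

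### 2.2 Modeling States: A Fixed Decoder

Let $\mathcal K\supseteq\mathcal S$ be a compact convex set of decoder outputs, contained in $(0,\infty)^n$ in the Poisson case. For a distribution $m$ on $\mathcal K$, define
$$q_m(x)=\int e^{-d(x,y)}\,m(dy),\qquad \ell_m=-\log q_m,\qquad F(\mu)=\min_m\int \ell_m\,d\mu. \tag{2}$$

In the Gaussian case, $(2\pi)^{-n/2}q_m$ is the density of a VAE with unit decoder variance whose decoder mean has law $m$. Minimizing over all $m$ idealizes a network of unlimited size trained by maximum likelihood. In the Poisson case, $q_m(x)$ is the likelihood divided by that of a perfect reconstruction of $x$.

The functions $\ell_m$ are nonnegative, uniformly bounded and equicontinuous on $\mathcal S$. The minimum in Equation 2 is attained, and $F$ is weakly continuous. Let $F^*=\max_\mu F(\mu)$.

## 3. Skew-Fit: Learning an Informative Goal Distribution

### 3.1 Skew-Fit Algorithm

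Like Pong et al. (2020), we study the update without sampling error. There are two versions, and each defines a sequence $\mu_{t+1}=\mu_t^+$.

**Fixed decoder.** For $\alpha\in[-1,0)$, choose any $m$ attaining $F(\mu)$ and set
$$\mu^+(dx)\propto q_m(x)^\alpha\,\mu(dx). \tag{A}$$
With the Gaussian decoder, this is their Algorithm 1 with goals drawn from the skewed distribution. The model is fitted to noise-free states, and its variance matches the noise at which $I(\mu)$ is evaluated.

**Noisy observations.** Consider the Gaussian sensor. Let $\varphi_x$ be the density of $P_x$, and let $p_\mu=\int\varphi_x\,\mu(dx)$ be the exact density of the observations. For $\alpha\in(-1,0)$, resample the observations with weights $p_\mu^\alpha$ and return to the states at which they were recorded. This gives
$$\mu^+(dx)\propto \Big(\int\varphi_x(z)\,p_\mu(z)^\alpha\,dz\Big)\,\mu(dx). \tag{B}$$
The same update results if the agent draws a goal image $z$ with density proportional to $p_\mu^{1+\alpha}$ and moves to a state drawn from the posterior $\mu(dx\mid z)$. Exact hindsight imitation of open-loop action sequences does this in a deterministic environment. In either reading, $I(\mu)$ is the information between a state and its observation.

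### 3.2 Skew-Fit Analysis

Our main results compare the last iterate with an arbitrary goal distribution $\nu$ on $\mathcal S$.

**Theorem 3.1.** *For either sensor, every $\alpha\in[-1,0)$ and every $T\ge1$, update (A) satisfies*
$$I(\mu_T)\ \ge\ \Big(1-\frac1e\Big)\Big(I(\nu)-\frac{D(\nu\|\mu_0)}{|\alpha|T}\Big).$$
*If $\mu_0$ has support $\mathcal S$, then $\liminf_T I(\mu_T)\ge(1-1/e)\,C$.*

**Theorem 3.2.** *For the Gaussian sensor, every $\alpha\in(-1,0)$ and every $T\ge1$, update (B) satisfies*
$$I(\mu_T)\ \ge\ c_\alpha I(\nu)-\frac{1+\alpha}{|\alpha|}\cdot\frac{D(\nu\|\mu_0)}{T}.$$
*If $\mu_0$ has support $\mathcal S$, then $\liminf_T I(\mu_T)\ge c_\alpha C$.*

*Proof.* See Appendix A.4.

For example, let $\mathcal S$ be a replay buffer of $N$ states with $\mu_0$ uniform. Then $D(\nu\|\mu_0)\le\log N$. After $\log N/(|\alpha|\varepsilon)$ iterations, the goals come within $\varepsilon$ of the guaranteed fraction of the buffer's capacity, whatever the image dimension.

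Theorem 3.1 rests on two lemmas. The first relates the training loss of the generative model to the objective.

**Lemma 3.3.** *For either sensor and every $\mu$, we have $(1-1/e)F(\mu)\le I(\mu)\le F(\mu)$.*

*Proof.* See Appendix A.1.

The idea is to reveal the observation gradually over the time interval $[0,1]$. At time $t$, the posterior mean defines an autoencoder. Its rate is at most the information $I_t$ gained so far, and its reconstruction loss is at most the derivative $I_t'$. No autoencoder has total loss below $F$, so $I_t'\ge F-I_t$.

The second lemma shows that update (A) maximizes $F$.

**Lemma 3.4.** *Update (A) satisfies $F(\mu^+)\ge F(\mu)$. If $D(\nu\|\mu)<\infty$, then*
$$D(\nu\|\mu)-D(\nu\|\mu^+)\ \ge\ |\alpha|\big(F(\nu)-F(\mu^+)\big).$$

*Proof.* See Appendix A.2.

For update (B), the role of $F$ is played by the Rényi entropy of the observations minus that of the noise,
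$$R(\mu)=\frac1{|\alpha|}\log\frac{\int p_\mu^{1+\alpha}}{\int\varphi_0^{1+\alpha}}.$$

**Lemma 3.5.** *Update (B) satisfies $R(\mu^+)\ge R(\mu)$ and $I(\mu^+)\ge R(\mu)$. If $D(\nu\|\mu)<\infty$, then*
$$D(\nu\|\mu)-D(\nu\|\mu^+)\ \ge\ \frac{|\alpha|}{1+\alpha}\big(c_\alpha I(\nu)-R(\mu)\big).$$

*Proof.* See Appendix A.3.

The difficulty here is that skewing favors observations with unusually large noise. In high dimension, the resampled observations can be nearly disjoint from typical ones. The proof therefore works with a sensor of inflated variance $1/(1+\alpha)$. It compares that sensor with the real one by reverse hypercontractivity in one direction and by a feedback construction in the other.

The next result shows that update (A) gives up uniformity but still covers the state space.

**Proposition 3.6.** *Consider update (A) with the Gaussian decoder.*

1. *If $\mu_0$ has support $\mathcal S$, every weak limit point of $(\mu_t)$ maximizes $F$ and is carried by a set of zero volume in $\mathbb R^n$.*
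2. *Suppose $|\mathcal S|=N$ and $\mu_0$ is uniform. Let $\bar m$ be the average of the first $T$ fitted models, and let $L=\frac{e}{e-1}C+\frac{\log N}{|\alpha|T}$. For every $x\in\mathcal S$, a draw from $\bar m$ lies within $\sqrt{2L+2}$ of $x$ with probability at least $e^{-L}/2$.*

*Proof.* See Appendix A.5.

## 4. Skew-Fit with Imperfect Policies and Models

We now relax three idealizations, one at a time. The proofs are in Appendix A.6.

**Unreliable policies.** Suppose the policy at iteration $t$ is a Markov kernel $K_t$ on $\mathcal S$. We fit and skew the distribution of states actually visited, so that $\mu_{t+1}=(\mu_tK_t)^+$. This differs from Pong et al. (2020), who reuse the preceding goal model for the weights.

**Corollary 4.1.** *Suppose $K_t(x,\{x\})\ge\kappa>0$ for all $x$ and $t$. Then the finite-iteration bounds of Theorems 3.1 and 3.2 hold for $\frac1T\sum_{t=1}^T I(\mu_t)$, with $D(\nu\|\mu_0)/T$ replaced by $D(\nu\|\mu_0)/T+\log(1/\kappa)$.*

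Failed episodes may end anywhere in $\mathcal S$, and the policy is allowed to decrease entropy.

**Unknown errors.** The goals from update (A) remain informative when the errors at evaluation are non-Gaussian or depend on the goal.

**Proposition 4.2.** *Let $F$ use the Gaussian decoder. Let $G\sim\mu$, and suppose that for some $b\ge0$,*
$$\mathbb E\big[e^{\langle\lambda,S-G\rangle}\mid G\big]\le e^{\,b+|\lambda|^2/2}\qquad\text{for all }\lambda\in\mathbb R^n.$$
*Then $I(S;G)\ge(F(\mu)-2b)/3$.*

From a start with full support, update (A) has $F(\mu_t)\to F^*\ge C$. In the limit it therefore secures $(C-2b)/3$ against all such error distributions at once. No goal distribution secures more than $C$, because the Gaussian sensor is one of them.

**Inexact fits.** Suppose training returns a score $\hat\ell_t\ge\ell_{m_t}$ for some model $m_t$. A negative evidence lower bound, normalized as in Equation 2, is such a score.

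**Proposition 4.3.** *Suppose $\int\hat\ell_t\,d\mu_t\le aF(\mu_t)+\delta$ for all $t$, where $a\ge1$. Let $0<\varepsilon<1$, $B\ge2C+\log(1/\varepsilon)$ and $0<|\alpha|\le\varepsilon/B$. Update with the clipped weights $\exp(|\alpha|\min\{\hat\ell_t,B\})$. Then, for either sensor,*
$$\frac1T\sum_{t=0}^{T-1}I(\mu_t)\ \ge\ \frac{1-1/e}{a}\left(\frac{I(\nu)-\varepsilon-D(\nu\|\mu_0)/(|\alpha|T)}{1+\varepsilon}-\delta\right).$$

## 5. Related Work

Many exploration methods take entropy as their target, either for a policy (Hazan et al., 2019) or for a goal distribution (Pong et al., 2020; Pitis et al., 2020). Braun et al. (2026) use entropy maximization to sample uniformly from constrained sets. Other work relates goal reaching to mutual information (Choi et al., 2021; Modirshanechi et al., 2026) or describes the geometry of the maximizers (Eysenbach et al., 2022; Ji et al., 2026). We know of no earlier dimension-free guarantee on the mutual information attained by Skew-Fit.

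When the channel is known, the algorithm of Blahut (1972) and Arimoto (1972) attains the full capacity. It weights each goal using the divergence between its observation law and the marginal, whereas Skew-Fit uses only a marginal likelihood. Our telescoping of $D(\nu\|\mu_t)$ follows Arimoto, and Proposition 4.3 uses the multiplicative-weights analysis of Freund and Schapire (1999). The quantity $R$ is the information of Sibson (1969), of order $1/(1+\alpha)$, for the inflated sensor. Arimoto (1976) gave a related iteration for maximizing such quantities. Liu et al. (2020) developed reverse hypercontractivity as a tool for converses in information theory.

The loss $F$ is a rate–distortion Lagrangian, whose links to mixture models and VAEs are well known (Rose, 1994; Alemi et al., 2018). We use the optimality condition for mixtures of Lindsay (1983) and a minimax duality of the kind studied by Grünwald and Dawid (2004). The closest predecessor of Lemma 3.3 is Haussler and Opper (1997). Its upper bound is a standard bound of their type. For Gaussian noise, their results yield its lower bound with constant $1/4$. Mourtada (2023) characterizes the Gaussian capacity of a general set up to universal constants. Our proof uses the incremental channel of Guo et al. (2005), and its recursion resembles the greedy analysis of Nemhauser et al. (1978).

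The difference between uniform and informative distributions also has a history. Smith (1971) proved that the optimal input on an interval is discrete. Abbott and Machta (2023) showed that volume-based priors can be badly biased in high dimension, and the cone below follows their example.

## 6. Examples

Our examples address two questions. **(1)** How much can uniform goals lose? **(2)** Can the constants in Theorems 3.1 and 3.2 be improved?

**Uniform goals.** For $n\ge2$, take the Gaussian sensor and the convex cone
$$\mathcal S=\Big\{(u,v)\in[0,\sqrt n]\times\mathbb R^{n-1}:\ |v|\le\tfrac1{\sqrt n}\big(1-\tfrac u{\sqrt n}\big)\Big\}.$$
Under the uniform distribution $U$, the variable $u/\sqrt n$ has law $\mathrm{Beta}(1,n)$, so $\mathbb Eu^2\le2/n$. Hence $I(U)\le\frac12\mathbb E|G|^2\le\frac3{2n}$. Goals spread evenly along the axis give $C\ge\frac12\log\frac n{2\pi e}$, because adding noise does not decrease differential entropy.

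Thus $I(U)\to0$ while $C\to\infty$. Skew-Fit with the exact density of the noise-free states stays at $U$. Updates (A) and (B), started at $U$, reach a constant fraction of $C$.

**Sharpness.** The worst cases contain two regions. The update slightly prefers one of them, although the other carries more information.

**Theorem 6.1.** *Let $\varepsilon>0$.*

1. *For each $\alpha\in(-1,0)$, there is a finite $\mathcal S$ with $C>0$ on which update (B), started from uniform, has $\limsup_T I(\mu_T)\le(c_\alpha+\varepsilon)C$.*
2. *For the Poisson sensor, there is a finite $\mathcal S$ with $C>0$ on which update (A), started from uniform, has $\limsup_T I(\mu_T)\le(1-1/e+\varepsilon)C$.*
3. *For the Gaussian sensor, there is a compact $\mathcal S$ with $C>0$ on which update (A), from any start with full support, has $\limsup_T I(\mu_T)\le0.649\,C$.*

*Proof.* See Appendix A.7.

## 7. Conclusion

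In the two idealized settings studied here, Skew-Fit achieves a dimension-free fraction of the objective that motivated it, while the uniform distribution does not. We determined the worst-case fraction exactly for noisy Gaussian observations and for the fixed Poisson decoder. For the fixed Gaussian decoder, we have only located it between $0.632$ and $0.649$. The analysis concerns how goals are weighted within the support of the initial distribution. It does not bound the number of episodes needed to discover that support or to train the policy.

## A. Proofs

Write $\beta=-\alpha$ and $\gamma=1+\alpha$, so that $\beta+\gamma=1$. We repeatedly use the Donsker–Varadhan inequality
$$\mathbb E_\nu f\le D(\nu\|\mu)+\log\mathbb E_\mu e^f, \tag{3}$$
which is an equality when $d\nu\propto e^f d\mu$. We also use the fact that, for every distribution $Q$,
$$I(G;Y)\le\mathbb E\,D(P_{Y\mid G}\|Q). \tag{4}$$

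### A.1 Proof of Lemma 3.3

Equation 3 gives
$$\ell_m(x)=\min_\rho\Big\{D(\rho\|m)+\int d(x,y)\,\rho(dy)\Big\}. \tag{5}$$

**Upper bound.** The expression in braces is the divergence of $\rho(dy)P_x(ds)$ from $m(dy)P_y(ds)$. Keeping only the $s$ coordinate shows that $D(P_x\|\int P_y\,m(dy))\le\ell_m(x)$. Equation 4 then gives $I(\mu)\le F(\mu)$.

**Lower bound.** For the Gaussian sensor, let $Y_t=tG+B_t$, where $B$ is a standard Brownian motion independent of $G$. For the Poisson sensor, let $Y_t$ be a vector of Poisson processes with rates $G_i$, independent given $G$. In both cases $Y_1\sim P_G$, and $Y_t$ is sufficient for the path up to time $t$. Put $I_t(\mu)=I(G;Y_t)$. The chain rule and conditional independence of increments give
$$I_{t+h}(\mu)-I_t(\mu)=\mathbb E\,I_h\big(\mu(\cdot\mid Y_t)\big). \tag{6}$$
By Equation 4, $0\le I_h(\rho)\le h\max d$ for every $\rho$ on $\mathcal S$. Thus $t\mapsto I_t(\mu)$ is Lipschitz.

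We claim that every $\rho$ on $\mathcal S$ satisfies
$$\liminf_{h\downarrow0}\frac{I_h(\rho)}h\ \ge\ \mathbb E_\rho\, d(G,\mathbb E_\rho G). \tag{7}$$

In the Gaussian case, translate so that $\mathbb EG=0$. Apply Equation 3 to the joint law of $(G,Y_h)$ against the product of its marginals, with $f(x,y)=\langle x,y\rangle-h|x|^2/2$. The joint expectation of $f$ is $h\mathbb E|G|^2/2$. The product expectation of $e^f$ is $\mathbb Ee^{h\langle G,G'\rangle}=1+O(h^2)$, where $G'$ is an independent copy. This proves the claim.

In the Poisson case,
$$I_h(\rho)=\sum_y\mathbb E\Big[P_{hG}(y)\log\frac{P_{hG}(y)}{\mathbb EP_{hG}(y)}\Big].$$
Every summand is nonnegative by Jensen's inequality. Keep those with $y=e_i$, for which $P_{hG}(e_i)=hG_ie^{-h|G|_1}$. After division by $h$, their sum tends to $\sum_i\mathbb E[G_i\log(G_i/\mathbb EG_i)]$, which is the right side of Equation 7.

Let $\hat G_t=\mathbb E[G\mid Y_t]\in\mathcal K$. Equations 6 and 7 and Fatou's lemma give $I_t'\ge\mathbb E\,d(G,\hat G_t)$ for almost every $t$. In Equation 5, take $m$ to be the law of $\hat G_t$ and $\rho$ its conditional law given $G=x$. By data processing,
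$$F(\mu)\le I(G;\hat G_t)+\mathbb E\,d(G,\hat G_t)\le I_t+I_t'.$$
Hence $(e^tI_t)'\ge e^tF(\mu)$ almost everywhere. Integrating over $[0,1]$, with $I_0=0$, gives $I_1\ge(1-1/e)F(\mu)$. ∎

### A.2 Proof of Lemma 3.4

Let $q=e^{-\ell}$ be the model fitted to $\mu$. For every $m$, the mixtures $(1-s)q+sq_m$ belong to the model class. Differentiating their loss at $s=0$ gives $\int(q_m/q)\,d\mu\le1$. By Equation 3,
$$\int(\ell-\ell_m)\,d\mu^+\le D(\mu^+\|\mu).$$
Choosing $m$ optimal for $\mu^+$ yields $\int\ell\,d\mu^+-D(\mu^+\|\mu)\le F(\mu^+)$.

Let $Z=\int e^{\beta\ell}d\mu$, so that $d\mu^+/d\mu=e^{\beta\ell}/Z$. Jensen's inequality and $\beta\le1$ give
$$\beta F(\mu)\le\log Z=\beta\int\ell\,d\mu^+-D(\mu^+\|\mu)\le\beta F(\mu^+). \tag{8}$$
This proves monotonicity. Finally,
$$D(\nu\|\mu)-D(\nu\|\mu^+)=\beta\int\ell\,d\nu-\log Z\ge\beta F(\nu)-\beta F(\mu^+).\qquad∎$$

### A.3 Proof of Lemma 3.5

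We use two classical results.

- **Reverse hypercontractivity** (Borell, 1982). Let $(Y,Z)$ consist of independent jointly Gaussian coordinate pairs, each with correlation $\sqrt\gamma$. For positive $f$ with $\log f(Y)$ integrable,
$$\log\mathbb E\Big[\mathbb E[f(Y)\mid Z]^{-\beta/\gamma}\Big]\le-\frac\beta\gamma\,\mathbb E\log f(Y). \tag{9}$$
This is the inequality between the norms of orders $1-1/\gamma$ and $0$.
- **Duncan's identity** (Duncan, 1970). For bounded $G\sim\nu$ and the Gaussian process of Appendix A.1, $I(\nu)=\frac12\int_0^1\mathbb E|G-\hat G_t|^2dt$.

Write $p=p_\mu$ and $R=R(\mu)$. Let $\psi_x\propto\varphi_x^\gamma$ be the density of $\mathcal N(x,I_n/\gamma)$, and define
$$r=\frac{p^\gamma}{\int p^\gamma},\qquad i(x,z)=\log\frac{\varphi_x(z)}{p(z)}.$$
Since $\mathcal S$ is compact, $|i(x,z)|$ grows at most linearly in $|z|$, uniformly in $x$. This ensures that the expectations below are finite. The skewed joint law of a state and its observation is
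$$J(dx,dz)=\mu(dx)\,\psi_x(z)\,e^{\beta i(x,z)-\beta R}\,dz=r(z)\,dz\;e^{i(x,z)}\mu(dx). \tag{10}$$
Its marginals are $\mu^+$ and $r$. Comparing the two expressions gives
$$\log\frac{\psi_x(z)}{r(z)}=\gamma\, i(x,z)+\beta R. \tag{11}$$

**Step 1: $R(\mu^+)\ge R$.** We have $p_{\mu^+}(z)/p(z)=\mathbb E_J[\frac{d\mu^+}{d\mu}(G)\mid Z=z]$. Two applications of Jensen's inequality give
$$\beta\big(R(\mu^+)-R\big)=\log\int r\,\Big(\frac{p_{\mu^+}}p\Big)^\gamma\ \ge\ \gamma D(\mu^+\|\mu)\ \ge\ 0.$$

**Step 2: $I(\mu^+)\ge R$.** Let $I_J$ be the mutual information of $J$, and put $\Delta=\mathbb E_J\,D(J_{Z\mid G}\|\psi_G)$. The two expressions in Equation 10 give, respectively,
$$D(\mu^+\|\mu)+\Delta=\beta\,\mathbb E_Ji-\beta R,\qquad \mathbb E_Ji=I_J+D(\mu^+\|\mu).$$
Therefore
$$\beta R=\beta I_J-\Delta-\gamma D(\mu^+\|\mu)\le\beta I_J-\Delta. \tag{12}$$

Let $Q=\int\psi_x\,\mu^+(dx)$. Fix $x$, draw $Y\sim\varphi_x$, and add independent $\mathcal N(0,(\beta/\gamma)I_n)$ noise to obtain $Z\sim\psi_x$. The coordinate correlations are $\sqrt\gamma$. For $f=p_{\mu^+}/\varphi_x$, we have $\mathbb E[f(Y)\mid Z]=Q(Z)/\psi_x(Z)$. Equation 9 becomes
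$$\log\int\psi_x\,(\psi_x/Q)^{\beta/\gamma}\le\frac\beta\gamma\,D(\varphi_x\|p_{\mu^+}).$$
Apply Equation 3 to $J_{Z\mid G=x}$ against $\psi_x$, with the function $\frac\beta\gamma\log(\psi_x/Q)$, and average over $x\sim\mu^+$. This gives
$$\mathbb E_J\log\frac{\psi_G(Z)}{Q(Z)}\le\frac\gamma\beta\Delta+I(\mu^+).$$
By Equation 4, $I_J\le\Delta+\mathbb E_J\log(\psi_G/Q)(Z)\le\Delta/\beta+I(\mu^+)$. Substituting into Equation 12 proves the step.

**Step 3: a bound for any auxiliary channel.** Let $G\sim\nu$ and $Z\sim M_G$, where $M$ is any channel with $\mathbb E\,D(M_G\|\psi_G)<\infty$. By Equations 10, 3 and 11,
$$
\begin{aligned}
D(\nu\|\mu)-D(\nu\|\mu^+)&=\int\log\Big(\int\psi_x\,e^{\beta i(x,\cdot)}\Big)\nu(dx)-\beta R\\
&\ge\beta\,\mathbb E\,i(G,Z)-\mathbb E\,D(M_G\|\psi_G)-\beta R\\
&=\frac\beta\gamma\Big(\mathbb E\log\frac{\psi_G(Z)}{r(Z)}-R\Big)-\mathbb E\,D(M_G\|\psi_G).
\end{aligned}
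\tag{13}
$$

**Step 4: choosing the channel.** Let $Y_t=tG+B_t$ with $G\sim\nu$, and define
$$V_t=Y_t-(1-\sqrt\gamma)\int_0^t\hat G_s\,ds,\qquad Z=V_1/\sqrt\gamma.$$
The posterior mean $\hat G_s$ is a uniformly Lipschitz function of $Y_s$, because its Jacobian is a bounded posterior covariance. The path $Y$ can therefore be recovered causally from $V$ by solving an integral equation. In particular, $I(G;V_{[0,1]})=I(\nu)$.

Let $\bar M_x$ be the law of $V_{[0,1]}$ given $G=x$, and let $\bar P_x$ be the law of Brownian motion with drift $\sqrt\gamma\,x$. The drift of $V$ exceeds $\sqrt\gamma\,G$ by the bounded process $(1-\sqrt\gamma)(G-\hat G_t)$. Girsanov's theorem and Duncan's identity give
$$\mathbb E\,D(\bar M_G\|\bar P_G)=kI(\nu),\qquad k=(1-\sqrt\gamma)^2.$$
Under $\bar P_x$, the scaled endpoint $Z$ has density $\psi_x$. Hence $\mathbb E\,D(M_G\|\psi_G)\le kI(\nu)$.

Under every $\bar P_x$, the path given its endpoint is a Brownian bridge. Let $\bar r$ be the path law with the same bridges and with $Z\sim r$. Then $d\bar P_x/d\bar r=\psi_x(Z)/r(Z)$, and Equation 4 gives
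$$\mathbb E\log\frac{\psi_G(Z)}{r(Z)}=\mathbb E\,D(\bar M_G\|\bar r)-\mathbb E\,D(\bar M_G\|\bar P_G)\ge(1-k)I(\nu).$$
The right side of Equation 13 is thus at least $\frac\beta\gamma\big((1-k/\beta)I(\nu)-R\big)$. Finally, $1-k/\beta=2\sqrt\gamma/(1+\sqrt\gamma)=c_\alpha$. ∎

### A.4 Proofs of Theorems 3.1 and 3.2

We may assume $D(\nu\|\mu_0)<\infty$. For update (A), sum Lemma 3.4 over $T$ steps and use monotonicity to get
$$F(\mu_T)\ge F(\nu)-\frac{D(\nu\|\mu_0)}{\beta T}. \tag{14}$$
Applying Lemma 3.3 to both sides gives the bound of Theorem 3.1.

For update (B), summing Lemma 3.5 in the same way gives
$$I(\mu_T)\ge R(\mu_{T-1})\ge c_\alpha I(\nu)-\frac{\gamma D(\nu\|\mu_0)}{\beta T}.$$

Suppose $\mu_0$ has support $\mathcal S$. Every $\nu$ is then a weak limit of distributions with bounded density relative to $\mu_0$. To construct them, move the mass of $\nu$ to a finite net and replace each atom by $\mu_0$ conditioned on a small ball around it. Mutual information is weakly lower semicontinuous, so both limiting statements follow. Since $F$ is continuous, Equation 14 also shows that $F(\mu_T)\to F^*$ under update (A). ∎

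### A.5 Proof of Proposition 3.6

The map $(\mu,m)\mapsto\int\ell_m\,d\mu$ is weakly continuous, linear in $\mu$ and convex in $m$, on compact convex sets. By the minimax theorem, there is an $m^*$ with
$$\ell_{m^*}(x)\le F^*\le\frac e{e-1}\,C\qquad\text{for all }x\in\mathcal S. \tag{15}$$
The second inequality is Lemma 3.3. Equation 15 holds for either sensor.

Let $\mu$ be a limit point. By Appendix A.4, $F^*=F(\mu)\le\int\ell_{m^*}d\mu$. Hence $q_{m^*}=e^{-F^*}$ holds $\mu$-almost everywhere. The Gaussian mixture $q_{m^*}$ is real analytic and nonconstant on $\mathbb R^n$, so this level set has zero volume.

For the second part, Equation 8 gives
$$1\ge\mu_T(\{x\})\ge\frac1N\exp\Big(\beta\sum_{t<T}\ell_{m_t}(x)-\beta TF^*\Big).$$
By convexity, $\ell_{\bar m}(x)\le L$. Decoder outputs farther than $\sqrt{2L+2}$ from $x$ contribute at most $e^{-L-1}$ to $q_{\bar m}(x)$. The remaining outputs have mass at least $e^{-L}-e^{-L-1}\ge e^{-L}/2$. ∎

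### A.6 Proofs for Section 4

**Corollary 4.1.** Since $\mu_tK_t\ge\kappa\mu_t$, we have $D(\nu\|\mu_tK_t)\le D(\nu\|\mu_t)+\log(1/\kappa)$. Apply Lemma 3.4 or 3.5 at $\mu_tK_t$ and sum over $t$. This bounds from below the average of $F(\mu_{t+1})$ or of $R(\mu_tK_t)$, respectively. Conclude with Lemma 3.3 in the first case and with $I(\mu_{t+1})\ge R(\mu_tK_t)$ in the second. ∎

**Proposition 4.2.** Let $G'$ be a conditionally independent copy of $G$ given $S$. Put $v=\mathbb E|G-\mathbb E[G\mid S]|^2$, so that $\mathbb E|G'-G|^2=2v$. Expanding the identity $\mathbb E|S-G'|^2=\mathbb E|S-G|^2$ gives $\mathbb E\langle S-G,G'-G\rangle=v$. Therefore
$$f=\tfrac12\langle S-G,G'-G\rangle-\tfrac18|G'-G|^2$$
has expectation $v/4$.

Under the law in which $G'$ is instead independent of $(G,S)$, the hypothesis gives $\mathbb Ee^f\le e^b$. The divergence of the actual law from this one is $I(G';G,S)=I(G;S)$. Equation 3 yields $v/4\le I(G;S)+b$. Using the posterior mean in Equation 5 gives
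$$F(\mu)\le I(G;S)+v/2\le3I(G;S)+2b.\qquad∎$$

**Proposition 4.3.** Let $u_t=\min\{\hat\ell_t,B\}$. By Equation 15, the mixture $m=(m_t+\varepsilon m^*)/(1+\varepsilon)$ satisfies $q_m\ge e^{-u_t}/(1+\varepsilon)$. Hence
$$\int u_t\,d\nu\ge F(\nu)-\varepsilon\ge I(\nu)-\varepsilon.$$
Since $0\le\beta u_t\le\varepsilon<1$ and $e^s\le1+s+s^2$ on $[0,1]$,
$$\log\int e^{\beta u_t}d\mu_t\le(1+\varepsilon)\beta\big(aF(\mu_t)+\delta\big).$$
It follows that
$$D(\nu\|\mu_t)-D(\nu\|\mu_{t+1})\ge\beta\Big(I(\nu)-\varepsilon-(1+\varepsilon)\big(aF(\mu_t)+\delta\big)\Big).$$
Sum over $t$ and apply Lemma 3.3. ∎

### A.7 Proof of Theorem 6.1

In each example, $\mathcal K$ is the convex hull of $\mathcal S$. Statements about $\mu_t$ hold for all sufficiently large $t$, and $o(1)$ refers to the size of the example.

**Part 1.** Let $L=\log M$. In $\mathbb R^{M+1}$, take the $M$ states $\sqrt{2L}\,e_i$ for $i\le M$, and let $U$ be uniform on them. Add $M'=\lceil e^{(c_\alpha+\varepsilon/2)L}\rceil$ states on the last coordinate axis.

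For fixed $s>1$ and $G\sim U$, the largest of the first $M$ coordinates of $Y_s$ identifies $G$ with probability $1-o(1)$. Fano's inequality gives $I_s(U)\ge(1-o(1))L$. The function $s\mapsto I_s$ is concave, since by Duncan's identity its derivative is half of a nonincreasing estimation error. Thus $I(U)\ge I_s(U)/s$, and letting $s\downarrow1$ gives $C\ge(1-o(1))L$.

Next we bound $R(U)$. Put $a_i=\exp(\sqrt{2L/\gamma}\,W_i-2L)$, with independent standard normal $W_i$. Subadditivity of powers and Jensen's inequality give
$$e^{\beta R(U)}=\mathbb E\Big(\sum_ia_i\Big)^\gamma\le\Big(\sum_i\mathbb E\,a_i^{\sqrt\gamma}\Big)^{\sqrt\gamma}=e^{2(\sqrt\gamma-\gamma)L}=e^{\beta c_\alpha L}.$$
By symmetry, the restriction of $\mu_t$ to the first $M$ states is $\theta_tU$ for some $\theta_t\in[0,1]$. Subadditivity and concavity of $s\mapsto s^\gamma$ give
$$e^{\beta R(\mu_t)}\le e^{\beta c_\alpha L}+(1-\theta_t)^\gamma M'^{\,\beta}.$$

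Let $\nu$ be uniform on the added states. Space them so widely that $I(G;Z)\ge\log M'-1/L$ when $G\sim\nu$ and $Z\sim\psi_G$. Sum Equation 13 with the channel $\psi$, using Equation 4 and the monotonicity of $R$. This gives $R(\mu_t)\ge\log M'-2/L$. Comparing with the last display forces $\theta_t=o(1)$. Therefore
$$I(\mu_t)\le\mathcal H(\mu_t)\le\log2+\theta_tL+\log M'\le\big(c_\alpha+\varepsilon/2+o(1)\big)L.$$

**Part 2.** Let $L=\log M$ and $M'=\lceil M/L\rceil$. In $\mathbb R^M$, take the dim states $e_i+\eta\mathbf 1$ for $i\le M$ and the bright states $Le_j+\eta\mathbf 1$ for $j\le M'$. The background $\eta>0$ is chosen small after $M$ is fixed.

At $\eta=0$, a dim state emits no photon with probability $1/e$ and is otherwise identified. Every distribution on the dim states therefore has information at most $(1-1/e)L$. The background adds independent noise and preserves this bound. At $\eta=0$, the uniform distribution on the bright states has information $(1-e^{-L})\log M'$. By lower semicontinuity, $C\ge(1-o(1))L$ for small $\eta$.

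At $\eta=0$, every $y\ge0$ also satisfies
$$\sum_ie^{-d(e_i,y)}=|y|_1e^{1-|y|_1}\le1.$$
The function $e^{-d}$ is upper semicontinuous on the closed orthant. For small $\eta$, the corresponding sum over dim states is thus at most $2$ throughout $[0,L+1]^M$. Jensen's inequality, applied to the uniform distribution on dim states, gives $F^*\ge L-\log2$.

Let $\theta_t$ be the mass of the bright states. Taking $m=\mu_t$ shows that $F(\mu_t)\le\mathcal H(\mu_t)$. Since $F(\mu_t)\to F^*$,
$$L-1\le F(\mu_t)\le\log2+L-\theta_t\log(M/M').$$
Hence $\theta_t=o(1)$. Conditioning on whether the state is dim or bright gives
$$I(\mu_t)\le\log2+(1-1/e)L+\theta_tL=\big(1-1/e+o(1)\big)L.$$

**Part 3.** Let $a=\frac n2\log(2e)$. Take the ball of radius $\sqrt{2n}$ about the origin, together with $M'=\lceil e^{a-\sqrt n}\rceil$ points outside it. Space the points so widely that $C\ge\log M'-1=(1-o(1))a$.

Since $(2\pi)^{-n/2}q_m$ is a probability density, the uniform distribution on the ball gives
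$$F^*\ge\log\mathrm{vol}(\text{ball})-\tfrac n2\log2\pi=a-O(\log n).$$
Averaging $e^{-|x-y|^2/2}$ over $y\sim\mathcal N(0,I_n)$ gives $2^{-n/2}e^{-|x|^2/4}$, which is at least $e^{-a}$ on the ball. Projecting $y$ onto $\mathcal K$ can only increase this value. Mix the projected law equally with the uniform distribution on the added points. If these points have mass $\theta_t$ under $\mu_t$, the mixture shows that
$$F(\mu_t)\le\log2+a-\theta_t(\sqrt n-1).$$
Since $F(\mu_t)\to F^*$, we get $\theta_t=o(1)$.

Every distribution on the ball has information at most $\frac n2\log3$, by the Gaussian maximum-entropy bound. Thus $I(\mu_t)\le\log2+\frac n2\log3+\theta_ta$, and
$$\limsup_t\frac{I(\mu_t)}C\le\frac{\log3}{\log(2e)}+o(1).$$
The constant is $0.6488\ldots$, so the ratio is below $0.649$ for large $n$. ∎
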